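# Equal Spectra, Unequal Errors: The Size of Class Descriptors That Predict the Class Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Class bias on balanced data is often diagnosed by describing each class separately, for example by its covariance spectrum, and comparing the descriptions. We ask how large such descriptors must be to work on every two-class Gaussian mixture with a unit signal and covariance norms at most $\kappa$. The classifier minimizes a smooth convex loss with a ridge penalty, using a number of samples proportional to the dimension $p$. For fixed $\kappa\ge3$, small fixed $\varepsilon$ and large $p$, the number of bits needed to predict both per-class errors within $\varepsilon$ lies between
$$p^{\,2-C/(\sqrt\kappa\log(1/\varepsilon))}\qquad\text{and}\qquad p^{\,2-c/(\sqrt\kappa\log(\kappa/\varepsilon))}.$$
When $\varepsilon\le1/\kappa$, this determines the distance of the exponent from 2 up to a constant factor. If the covariances commute, $O(p\log p)$ bits suffice. The lower bound applies even to guessing which of two classes with identical spectra has the larger error. For any $\eta>0$, with $\kappa$ and the sampling ratio large enough, the errors can be at most $\eta$ and at least $1/2-\eta$, while descriptors of $p^{2-\eta}$ bits do asymptotically no better than a coin flip.

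## 1 Introduction

A classifier with good average accuracy may still serve some classes poorly, even when all classes have the same number of training examples. It would be useful to detect this from the features, before fitting a classifier.

Kaushik et al. (2024) proposed *spectral imbalance* as such a diagnostic. They found that the eigenvalues of a class covariance correlate with the accuracy on that class in eleven pretrained encoders. They also computed the limiting per-class errors in a Gaussian mixture model (GMM) with simultaneously diagonalizable covariances. One of their examples shows that eigenvalues alone do not determine the class gap, because alignment with the signal also matters.

This suggests a way to improve the diagnostic. One could record the signal alignment, then some leading eigenvectors, then any other statistic of the class, until the gap is determined. We find how far this process must go. In the commuting case it can stop at nearly linear size. In general it must continue almost to the size of the full covariance matrix.

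Our contributions, all for balanced two-class GMMs and smooth convex losses, are the following:

- In Section 2, we construct classes with identical spectra whose gap is controlled by a long product of rotations. Each class contains only half of the factors.
- In Section 3, we prove lower and upper bounds on the size of *arbitrary* class descriptors (Theorem 1). The upper bound shows that a polynomial saving over $p^2$ is always possible at fixed $\kappa$ and $\varepsilon$.
- Also in Section 3, we show that the hidden gap can be close to $1/2$, even for a uniformly random signal, when $\kappa$ and the sampling ratio are large (Theorem 2).
- In Section 4, we explain what these worst-case results imply for diagnostics of pretrained features.

## 2 Why is the class gap hard to describe?

We use the model
$$x\mid y\sim\mathcal N(y\theta^*,\Sigma_y),\qquad y\in\{-1,1\}.$$
For $\theta\in\mathbb R^p$, write $\mu(\theta)=\langle\theta,\theta^*\rangle$ and $v_y(\theta)=\theta^\top\Sigma_y\theta$. The per-class probability of error and the signed class gap are
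$$\mathrm{POE}(\theta\mid y)=Q\Big(\mu(\theta)\big/\sqrt{v_y(\theta)}\Big),\qquad \Delta(\theta)=\mathrm{POE}(\theta\mid1)-\mathrm{POE}(\theta\mid-1).\tag{1}$$
Here $Q$ is the Gaussian tail function, and at $v_y=0$ we take the limit in $v_y$.

For a fixed $\theta$, one number per class determines the gap. A trained classifier, however, looks for directions in which both classes have small variance. Neither class alone reveals whether such directions exist.

### 2.1 A loop shared by two classes

Fix even integers $N,q$ and an $N$-periodic sequence of rotations $R_j\in SO(q)$. For $s=\pm1$, let $\mathcal U_s$ be the space of sequences $u:\mathbb Z\to\mathbb R^q$ with $u_{j+N}=su_j$. Inner products, and the next two sums, are taken over one period. On each $\mathcal U_s$ define symmetric operators by
$$\langle u,K_1u\rangle=\sum_{j\text{ odd}}\|u_{j+1}-R_ju_j\|^2,\qquad \langle u,K_{-1}u\rangle=\sum_{j\text{ even}}\|u_{j+1}-R_ju_j\|^2.$$
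Let $P_s$ be the projection of $\mathcal U_1\oplus\mathcal U_{-1}$ onto $\mathcal U_s$. For $k,t>0$, the *loop model* has covariances
$$\Sigma_y=kK_y+tP_y.\tag{2}$$

The edges $(j,j+1)$ of one parity form a perfect matching. Hence $K_y/2$ is a projection onto half the dimensions of each $\mathcal U_s$. Whatever the rotations are, both covariances have eigenvalues $0,t,2k,2k+t$ with equal multiplicities.

Now suppose that $R_{N-1}\cdots R_0=hI$ for a sign $h$. Informally, a large $k$ forces the classifier to satisfy $u_{j+1}\approx R_ju_j$ all around the loop. A nonzero sequence can do this only in $\mathcal U_h$, where class $h$ has the extra variance $t$. Class $h$ therefore has the larger error.

The odd rotations appear only in $\Sigma_1$, and the even ones only in $\Sigma_{-1}$. Predicting the gap thus requires evaluating an interleaved product from separate summaries of its odd and even factors. The appendix makes this argument precise.

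## 3 A characterization of the descriptor size

### 3.1 Problem formulation

We draw $n/2$ samples from each class and study the empirical risk minimizer
$$\hat\theta=\arg\min_\theta\hat J(\theta),\qquad \hat J(\theta)=\frac1n\sum_{i=1}^n\mathcal L(y_i\langle x_i,\theta\rangle)+r\|\theta\|^2.$$

**Assumption 1.**

1. The loss $\mathcal L:\mathbb R\to[0,\infty)$ is convex, its derivative is $\beta$-Lipschitz, and $\mathcal L'(0)<0$.
2. The numbers $r,\delta>0$ are fixed, and $n=2\lceil\delta p/2\rceil$.
3. The *instance* $(\theta^*,\Sigma_1,\Sigma_{-1})$ satisfies $\|\theta^*\|=1$ and $0\preceq\Sigma_y\preceq\kappa I$.

This covers the logistic, square and squared hinge losses, with either $n<p$ or $n\ge p$.

An *$S$-bit descriptor* of class $y$ is any measurable function of $(\theta^*,\Sigma_y,\xi)$ with values in $\{0,1\}^S$. Here $\xi$ is a shared random seed, independent of the instance and the training set. A decoder sees $\theta^*$, $\xi$ and both descriptors.

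The scheme is *$\varepsilon$-accurate* if, on every instance, the decoder estimates both values $\mathrm{POE}(\hat\theta\mid y)$ within $\varepsilon$ with probability at least $2/3$. Let $S_p(\kappa,\varepsilon)$ be the least $S$ for which such a scheme exists. Computation is unrestricted.

**Notation.** Unless stated otherwise, $c,C>0$ depend only on $\mathcal L,r,\delta$ and may change between occurrences. Limits and $O(\cdot)$ refer to $p\to\infty$ with all other parameters fixed. "With high probability" means with probability $1-o(1)$. Total variation distance is denoted by TV.

### 3.2 Main results

**Theorem 1.** *Under Assumption 1, there are $c,C,\varepsilon_0>0$, depending only on $\mathcal L,r,\delta$, such that for every $\kappa\ge3$, every $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $p$,*
$$p^{\,2-C/(\sqrt\kappa\log(1/\varepsilon))}\ \le\ S_p(\kappa,\varepsilon)\ \le\ p^{\,2-c/(\sqrt\kappa\log(\kappa/\varepsilon))}.$$
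*On instances with $\Sigma_1\Sigma_{-1}=\Sigma_{-1}\Sigma_1$, there is an $\varepsilon$-accurate scheme with $O(p\log p)$ bits.*

The lower bound holds in a stronger form. Consider a random instance generated together with a uniform sign $h$. We say that it *hides $h$ from $S$ bits* if every guess of $h$ is correct with probability at most $1/2+o(1)$. The guess may use $\theta^*$, $\xi$, any $S$-bit descriptor of class $1$, and the **entire** matrix $\Sigma_{-1}$.

**Theorem 2.** *Fix $\mathcal L$ and $r$ as in Assumption 1. In each case below there are random instances whose two covariances have the same deterministic spectrum, with at most four distinct eigenvalues.*

*(a) Let $\delta>0$, $\kappa\ge3$ and $\varepsilon\in(0,\varepsilon_0]$. The instances hide $h$ from $p^{2-C/(\sqrt\kappa\log(1/\varepsilon))}$ bits, and $h\Delta(\hat\theta)>2\varepsilon$ with high probability.*

*(b) Let $\eta\in(0,1/4)$, and let $\kappa$ and $\delta$ be sufficiently large in terms of $\eta,\mathcal L,r$. The signal is uniform on the unit sphere and independent of the covariances. The instances hide $h$ from $p^{2-\eta}$ bits. For large $p$, with probability at least $1-\eta$,*
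$$\mathrm{POE}(\hat\theta\mid h)\ge\tfrac12-\eta,\qquad \mathrm{POE}(\hat\theta\mid-h)\le\eta.$$

**A note on the proof technique.** The lower bound rests on a mixing statement. After one learns $q^{2-O(1/m)}$ bits about $m$ random rotations, their product with known random rotations in between still sends almost a full basis to a nearly uniform frame. We prove this with a character estimate for spherical harmonics. For the upper bound, the decoder simulates accelerated gradient descent on a fresh training set. It needs only inner products involving short products of the matrices $\Sigma_y^{1/2}$, and these can be estimated from separate sketches. Full proofs are in Appendix A.

### 3.3 Insights on class descriptors

**(A) Impact of commutativity.** Simultaneous diagonalizability may look like a technical convenience in the theory of Kaushik et al. Theorem 1 shows that dropping it raises the required size from at most $p^{1+o(1)}$ to a power arbitrarily close to $p^2$.

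**(B) Impact of scale and accuracy.** The quantity $\sqrt\kappa\log(1/\varepsilon)$ is the familiar iteration count of accelerated gradient descent. Here it appears in the exponent of the dimension. It measures the length of the longest loop whose sign still has a visible effect on the trained classifier.

**(C) Impact of signal alignment.** Recording each class's alignment with the signal does not remove the difficulty, since our descriptors may depend on $\theta^*$ arbitrarily. In Theorem 2(b), the signal is not even correlated with the covariances. The gap comes from how the two covariances are oriented relative to each other.

## 4 Consequences for pretrained features

Theorem 2(b) covers any list of separately computed statistics with $O(\log p)$ bits per number and at most $p^{2-2\eta}$ numbers in total. Such a list could contain the full spectrum, its power-law fit, the volume, the signal alignment and on the order of $p^{1-2\eta}$ eigenvectors.

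The lower bound also holds if the descriptor is computed from the actual training examples of its class. The Gaussian noise that generates those examples is independent of the instance, and the proof allows it to be included in the seed.

These are worst-case statements, and they are consistent with the correlations measured on ImageNet. They show that a guarantee for a compact diagnostic must use additional structure in the features, or statistics computed jointly from several classes.

## 5 Related work

**Class bias and feature geometry.** Kaushik et al. (2024) use class spectra, while Ma et al. (2023a,b) use volume and curvature. Loureiro et al. (2021) give asymptotic formulas for GMMs with general covariances, which take the full matrices as input. We know of no earlier bound on the size of arbitrary class descriptors for predicting per-class errors.

**Communication and sketching.** Arjevani and Shamir (2015) split the chain quadratic of Nesterov (2004) between two machines. Our construction adapts their alternating split to a connection Laplacian (see Bandeira et al., 2013). They also prove a quadratic one-round lower bound for producing a near-minimizer. That task has a $p$-dimensional output. Our lower bound concerns a single bit, and our upper bound shows that predicting the errors has subquadratic cost.

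Long cycles give nearly linear streaming lower bounds in Verbin and Yu (2011), which suggested the role of the loop length. Yang (2026) proves nearly quadratic bounds for linear sketches and turnstile algorithms for Schatten norms. Our bound concerns arbitrary nonlinear summaries of matrices with bounded norm. Our sketch in Lemma 9 adapts the bilinear sketch of Li, Nguyen and Woodruff (2014).

**Interleaved products.** Gowers and Viola (2015) study interleaved products in finite groups. Arunachalam, Girish and Lifshitz (2023) prove an $\Omega(\sqrt q)$ interactive bound for a product of four $q\times q$ unitary matrices. Averaging with Schur's lemma comes from this line of work. We use longer products and one-way communication, and reach $q^{2-O(1/m)}$.

Avni, Glazer and Larsen (2024) show that well-spread eigenvalues force high-degree unitary characters to be small. They also analyze products by exposing vector trajectories. We use both ideas. The estimate we need covers all spherical degrees at once, with a very small failure probability, and we prove it directly.

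**Simulating Gaussian dynamics.** Sampling a Gaussian matrix one query at a time is standard (Bolthausen, 2014; Bayati and Montanari, 2011; Lu, 2021). So is perturbing the queries to avoid degeneracy (Berthier et al., 2020).

## 6 Discussion

We have bounded how much must be recorded about each class to predict the class gap in a balanced two-class GMM. The two bounds on the distance of the exponent from 2 agree up to constants when $\varepsilon\le1/\kappa$. For fixed $\varepsilon$ they differ by a factor of order $\log\kappa$, which we have not removed. The results are asymptotic, and our constants give no useful numbers at the dimensions of current encoders. It remains open which properties of learned features make their spectra informative in practice.

## Impact Statement

This work is theoretical. It shows that similar per-class statistics do not by themselves certify similar per-class errors, which is relevant when such statistics are used to audit a model.

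## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Arunachalam, S., Girish, U. and Lifshitz, N. One clean qubit suffices for quantum communication advantage. arXiv:2310.02406, 2023.
- Avni, N., Glazer, I. and Larsen, M. Fourier and small ball estimates for word maps on unitary groups. arXiv:2402.11108, 2024.
- Bandeira, A., Singer, A. and Spielman, D. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 2013.
- Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- Berthier, R., Montanari, A. and Nguyen, P.-M. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 2014.
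- Gowers, W. T. and Viola, E. The communication complexity of interleaved group products. *STOC*, 2015.
- Kaushik, C., Liu, R., Lin, C.-H., Khera, A., Jin, M. Y., Ma, W., Muthukumar, V. and Dyer, E. L. Balanced data, imbalanced spectra: Unveiling class disparities with spectral imbalance. *ICML*, 2024.
- Li, Y., Nguyen, H. L. and Woodruff, D. P. On sketching matrix norms and the top singular vector. *SODA*, 2014.
- Loureiro, B. et al. Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions. *NeurIPS*, 2021.
- Lu, Y. M. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.
- Ma, Y. et al. Delving into semantic scale imbalance. *ICLR*, 2023a.
- Ma, Y. et al. Curvature-balanced feature manifold learning for long-tailed classification. *CVPR*, 2023b.
- Meckes, E. S. and Meckes, M. W. Concentration and convergence rates for spectral measures of random matrices. *Probab. Theory Relat. Fields*, 2013. arXiv:1109.5997.
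- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Verbin, E. and Yu, W. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.
- Yang, L. F. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

# Appendix

## A Proofs for the Gaussian mixture model

**Proof outline and remarks.** Section A.1 hides a sign in a product of rotations. Section A.2 shows that the loop model turns this sign into a class gap, which proves Theorem 2. Section A.3 constructs the descriptors and proves Theorem 1.

### A.1 Hiding a sign in a product of rotations

For $q\ge4$, the degree-$d$ spherical harmonics form an absolutely irreducible representation of $SO(q)$. Its character $\chi_d$ and dimension $D_d$ satisfy
$$\sum_{d\ge0}\chi_d(U)z^d=\frac{1-z^2}{\det(I-zU)},\qquad D_d=\binom{q+d-2}{d}+\binom{q+d-3}{d-1}.$$
In particular, $D_d$ is increasing, $D_1=q$, and
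$$D_d\ge(q/d)^d\ \ (d\le q),\qquad D_d\ge(d/q)^{q-2},\qquad \sum_{d\ge1}D_d^{-1}\le\sum_{d\ge1}\binom{d+2}{2}^{-1}=1.\tag{3}$$

Let $\nu_U$ be the empirical eigenvalue distribution of $U$, and let $\nu$ be uniform on the unit circle. Let $W_1$ be the Wasserstein distance for the Euclidean metric on $\mathbb C$. Meckes and Meckes (2013, Corollary 2.7) prove that, for Haar $U\in SO(q)$ and absolute constants $c,C$,
$$\mathbb P\{W_1(\nu_U,\nu)\ge Cq^{-2/3}+a\}\le e^{-cq^2a^2}\qquad(a>0).\tag{4}$$

**Lemma 3 (Characters of a typical rotation).** *Fix $\alpha\in(0,1/3)$. For large $q$, a Haar $U\in SO(q)$ satisfies $|\chi_d(U)|\le D_d^{1-\alpha/2}$ for all $d\ge1$, except with probability $\exp(-cq^{2-4\alpha})$.*

*Proof.* Put $x=q^{-\alpha}/C_0$, for an absolute constant $C_0$ chosen below. By (4), we may assume $W_1(\nu_U,\nu)\le x^2$.

Fix $z$ with $\rho=|z|<1$. Set $\Lambda=-\log(1-\rho)$ and $\psi(\zeta)=-\log|1-z\zeta|$, so that $\int\psi\,d\nu=0$. If $\rho\le1/2$, then $\psi$ is $2\rho$-Lipschitz on the circle, and $\int\psi\,d\nu_U\le2x^2\Lambda$.

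If $\rho>1/2$, use
$$\psi\le\min\{\psi,\log(1/x)\}+\Lambda\psi_1,\qquad \psi_1(\zeta)=\big(2-|1-z\zeta|/x\big)_+.$$
Both the minimum and $\psi_1$ are $1/x$-Lipschitz. The minimum has nonpositive $\nu$-integral. Also $\int\psi_1\,d\nu\le Cx$, because $|1-\rho e^{i\phi}|\ge\sqrt\rho\,|1-e^{i\phi}|$. Thus $\int\psi\,d\nu_U\le x+(C+1)x\Lambda$, and here $\Lambda\ge\log2$.

Choose $C_0$ so that $\int\psi\,d\nu_U\le C_0x\Lambda$ in both cases. With $A=q^{1-\alpha}$, this says
$$|\det(I-zU)|^{-1}\le(1-|z|)^{-A}.$$
Cauchy's estimate on the circle of radius $d/(d+A)$ gives
$$\log|\chi_d(U)|\le\log2+d\log(1+A/d)+A\log(1+d/A).\tag{5}$$

If $d\le q^{1-\alpha/2}$, then $1+A/d\le2(q/d)^{1-\alpha}$. For large $q$, the right side of (5) is at most
$$d\big(3+(1-\alpha)\log(q/d)\big)\le(1-\alpha/2)\,d\log(q/d)\le(1-\alpha/2)\log D_d.$$

If $d>q^{1-\alpha/2}$, the right side of (5) is at most $3A\log d$. By (3), $\log D_d\ge\lfloor q^{1-\alpha/2}\rfloor$ when $d\le q^2$, and $\log D_d\ge\frac{q-2}{2}\log d$ when $d>q^2$. In both ranges $3A\log d=o(\log D_d)$ uniformly. ∎

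Fix $m\ge60$. Let $X=(X_1,\dots,X_m)$ and $O=(O_0,\dots,O_{m-1})$ consist of independent Haar matrices in $SO(q)$. Put
$$Y=X_mO_{m-1}X_{m-1}\cdots O_1X_1O_0.$$

**Lemma 4 (One vector).** *Let $M=M(X)$ have at most $S=q^{2-57/m}$ bits. For large $q$, the conditional law of $Ye_1$ given $(M,O)$ has expected TV distance at most $q^{-2}$ from the uniform law on the sphere.*

*Proof.* The values of $M$ with probability below $e^{-2S}$ have total probability at most $e^{-S}$. Fix any other value. Draw $X,X'$ independently from the conditional law, and form $Y,Y'$ with the same $O$.

Let $\mathcal Z_d$ be the reproducing kernel of the degree-$d$ harmonics for the uniform probability measure. Given $O$, the degree-$d$ component of the law of $Ye_1$ has squared norm $\mathbb E_{X,X'}\mathcal Z_d(Ye_1,Y'e_1)$. Parseval's identity and Cauchy–Schwarz give
$$4\,\mathrm{TV}^2\le\sum_{d\ge1}\mathbb E_{X,X'}\mathcal Z_d(Ye_1,Y'e_1).$$

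For a uniform unit vector $u$ and a Haar rotation $V$, the trace formula and Schur's lemma give
$$\mathbb E_u\mathcal Z_d(Au,Bu)=\chi_d(A^{-1}B),\qquad \mathbb E_V\chi_d(AV^{-1}BV)=\chi_d(A)\chi_d(B)/D_d.$$
Apply the first identity to $O_0e_1$, and the second to $O_1,\dots,O_{m-1}$ in turn. With $U_i=X_i^{-1}X_i'$, we obtain
$$4\,\mathbb E_O\mathrm{TV}^2\le\sum_{d\ge1}D_d\;\mathbb E\prod_{i=1}^m\frac{|\chi_d(U_i)|}{D_d}.\tag{6}$$
Conditioning on $X$ shows that $(U_1,\dots,U_m)$ has density at most $e^{2S}$ with respect to product Haar measure.

If $D_d>e^{2S}$, use the fact that $|\chi_d|$ has Haar mean at most 1. The expectation in (6) is then at most $e^{2S}D_d^{-m}\le D_d^{-7}$.

If $D_d\le e^{2S}$, apply Lemma 3 with $\alpha=14/m$. Its conclusion fails for some $U_i$ with probability at most
$$me^{2S}\exp(-cq^{2-56/m})\le e^{-14S}\le D_d^{-7}.$$
The product in (6) is always at most 1, and it is at most $D_d^{-7}$ off this event.

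The sum in (6) is therefore at most $2\sum_{d\ge1}D_d^{-6}\le2q^{-5}$. The expected distance is at most $q^{-5/2}+e^{-S}\le q^{-2}$. ∎

Now take $q$ even and $q_0=\lceil q/\log q\rceil$. Draw an independent Haar $\Omega\in SO(q_0)$ and an independent uniform sign $h$. Define
$$W=h\operatorname{diag}(I_{q-q_0},\Omega),\qquad O_m=WY^{-1}.\tag{7}$$

**Lemma 5 (The sign is hidden).** *Let $M(X)$ have at most $q_0^{2-57/m}$ bits. For large $q$, the laws of $(M,O_0,\dots,O_m)$ under $h=1$ and $h=-1$ are within TV distance $2q/q_0^2=o(1)$.*

*Proof.* Fix $0\le j<q-q_0$. Let $\mathcal T_j$ record the images of $e_1,\dots,e_j$ under all $2m$ partial products $O_0,\ X_1O_0,\ \dots,\ Y$. Complete these frames by a fixed measurable rule to $B_1,\dots,B_{2m}\in SO(q)$, and put $B_0=I$.

The $l$th factor of $Y$ from the right equals
$$B_l\operatorname{diag}(I_j,V_l)B_{l-1}^\top,\qquad V_l\in SO(q-j).$$
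Given the earlier factors, this factor times $B_{l-1}$ is Haar. Its first $j$ columns are therefore independent of $V_l$, which is Haar. By induction, the $V_l$ are independent Haar matrices, independent of $\mathcal T_j$.

Given $\mathcal T_j$, the message $M$ depends only on the even-indexed $V_l$, and knowing $O$ is equivalent to knowing the odd-indexed ones. Apply Lemma 4 in dimension $q-j\ge q_0$. Given $(\mathcal T_j,M,O)$, the vector $Ye_{j+1}$ is within expected distance $q_0^{-2}$ of uniform on the unit sphere of $\{Ye_1,\dots,Ye_j\}^\perp$. By convexity of TV, the same holds given only $(Ye_1,\dots,Ye_j,M,O)$.

Sum over $j$. Jointly with $(M,O)$, the first $q-q_0$ columns of $Y$ are within $q/q_0^2$ of an independent uniform frame. The matrix $O_m^{-1}=hY\operatorname{diag}(I,\Omega^{-1})$ is obtained by completing this frame uniformly and multiplying by $hI\in SO(q)$. For an independent uniform frame, the result is an independent Haar matrix for either value of $h$. ∎

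### A.2 The class gap of the loop model

With $G\sim\mathcal N(0,1)$, define
$$H(\mu,v)=\mathbb E\mathcal L(\mu+\sqrt v\,G),\qquad J(\theta)=\mathbb E\hat J(\theta)=\tfrac12\sum_yH(\mu(\theta),v_y(\theta))+r\|\theta\|^2.$$
The function $H$ is continuous, locally Lipschitz in $\mu$, and smooth for $v>0$. Assumption 1 rules out an affine loss, so
$$\partial_vH=\tfrac12\mathbb E\mathcal L''(\mu+\sqrt v\,G)\in(0,\beta/2]\qquad(v>0).$$
Convexity and smoothness also give
$$0\le H(\mu,v)-\mathcal L(0)-\mathcal L'(0)\mu\le\tfrac\beta2(\mu^2+v).\tag{8}$$
Let $\theta^\circ$ minimize $J$, and write $\mu^\circ,v_y^\circ$ for its statistics.

**Lemma 6 (Population minimizer).** *The quantities $\|\theta^\circ\|$, $\|\hat\theta\|$ and $v_y^\circ$ are bounded in terms of $\mathcal L,r$ alone. Moreover, for a constant $C_\kappa$ depending only on $\mathcal L,r,\kappa$,*
$$\mathbb E\|\hat\theta-\theta^\circ\|^2\le C_\kappa\big(1+\max_y\operatorname{tr}\Sigma_y\big)/n.$$

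*Proof.* Comparison with $\theta=0$ bounds both squared norms by $\mathcal L(0)/r$, and gives $H(\mu^\circ,v_y^\circ)\le2\mathcal L(0)$. Since $\mathcal L(u)\ge|\mathcal L'(0)|(-u)_+$, this bounds $v_y^\circ$.

Strong convexity gives $\|\hat\theta-\theta^\circ\|\le\|\nabla\hat J(\theta^\circ)\|/(2r)$. This gradient has mean zero. By independence, its second moment is at most
$$n^{-1}\max_y\mathbb E\big[\mathcal L'(y\langle x,\theta^\circ\rangle)^2\|x\|^2\,\big|\,y\big].$$
Cauchy–Schwarz and Gaussian fourth moments finish the proof. ∎

**The random covariances.** Choose an even $b\ge0$ and set $N=2b+2m+2$. Put $R_j=I$ for $-b\le j<b$, and
$$(R_b,\dots,R_{b+2m+1})=(O_0,X_1,O_1,\dots,X_m,O_m,I),$$
with $O_m$ as in (7). Use the covariances (2), padded with zeros to dimension $p$.

Then $\Sigma_1$ is a function of $X$, and $\Sigma_{-1}$ is a function of $O_0,\dots,O_m$. In both parts of Theorem 2, the signal will be independent of the rotations and of $h$, and $q\ge p/\log^2p$ for large $p$. Condition on $(\theta^*,\xi)$ and apply Lemma 5. It follows that
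$$\text{the instances hide }h\text{ from }p^{2-60/m}\text{ bits.}\tag{9}$$

**Reduction to scalar loops.** Define $F_0=I$ and $F_{j+1}=R_jF_j$ for all $j\in\mathbb Z$. Then $F_{j+N}=F_jW$, and $F_j=I$ for $|j|\le b$. The substitution $u_j=F_jz_j$ is an isometry. It turns each edge term into $\|z_{j+1}-z_j\|^2$, and the condition $u\in\mathcal U_s$ into $Wz_{j+N}=sz_j$.

Let $\mathcal V_s$ be the space of scalar sequences with $z_{j+N}=sz_j$. Define $K_y,P_s$ on $\mathcal V=\mathcal V_1\oplus\mathcal V_{-1}$ as in Section 2.1, with all $R_j=1$. By (7), our pair of covariances is an orthogonal direct sum of three parts: the padding, a remainder of dimension $2Nq_0$, and $q-q_0$ copies of the scalar pair
$$\Sigma_y^{(h)}=kK_y+tP_{hy}\quad\text{on }\mathcal V.\tag{10}$$
The reflection $z_j\mapsto z_{-j}$ exchanges $K_1$ with $K_{-1}$ and preserves each $\mathcal V_s$. It therefore carries $\Sigma_y^{(-1)}$ to $\Sigma_{-y}^{(1)}$.

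Let $f_s\in\mathcal V_s$ equal $(4b+2)^{-1/2}$ for $|j|\le b$ and zero on the rest of that period. Then $f=(f_1,f_{-1})$ is a unit vector fixed by the reflection.

**Lemma 7 (Gap of a scalar loop).** *Take $h=t=1$, $k\ge1$, $b=2\lceil\sqrt k\rceil$ and signal $f$ in (10). Then*
$$\mu^\circ\ge c,\qquad |\Delta(\theta^\circ)|\ge c\,e^{-CN/\sqrt k},$$
*with $c,C$ depending only on $\mathcal L,r$.*

*Proof.* We have $\Sigma_1+\Sigma_{-1}=I+kK$, where $K=K_1+K_{-1}$ is the discrete Laplacian. For $\omega\ge1$, direct substitution shows that $(\omega I+kK)^{-1}$ is convolution over $\mathbb Z$ with
$$g(j)=\frac{e^{-\phi|j|}}{\sqrt{\omega^2+4k\omega}},\qquad \cosh\phi=1+\frac{\omega}{2k},\qquad 0<\phi\le\sqrt{\omega/k}.$$
For any summable kernel $\gamma$,
$$\langle f_s,\gamma*f_s\rangle=\frac1{4b+2}\sum_{w\in\mathbb Z}s^w\sum_{|i|,|j|\le b}\gamma(i-j+wN).\tag{11}$$

*Step 1: the margin.* Let $z=(I+kK)^{-1}f$ and $\sigma=\mu(z)\le1$. Adding (11) over $s$ leaves only even $w$. With $\omega=1$, this gives $\sigma\ge(2b+1)g(2b)\ge c$.

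Also $\|z\|^2\le v_1(z)+v_{-1}(z)=\sigma$. By (8), for $a>0$,
$$J(az)\le\mathcal L(0)-|\mathcal L'(0)|a\sigma+(\beta+r)a^2\sigma.$$
Hence $J(\theta^\circ)\le\mathcal L(0)-c$, and the lower bound in (8) gives $\mu^\circ\ge c$. Consequently
$$v_1^\circ+v_{-1}^\circ\ge\|\theta^\circ\|^2\ge c_1$$
for a constant $c_1>0$.

*Step 2: the variances.* We claim that $d=|v_1^\circ-v_{-1}^\circ|\ge ce^{-CN/\sqrt k}$. We may assume $d<c_1/2$, so both variances lie in $[c_1/4,C]$.

Put $a_y=\partial_vH(\mu^\circ,v_y^\circ)$. By smoothness and compactness, $c\le a_y\le\beta/2$ and $|a_1-a_{-1}|\le Cd$. Stationarity of $J$ gives
$$(2rI+a_1\Sigma_1+a_{-1}\Sigma_{-1})\theta^\circ=\lambda f$$
for a scalar $\lambda$. Taking the inner product with $\theta^\circ$ shows that $\lambda\ge2r\mu^\circ\ge c$.

Let $\theta'$ solve the same linear system with $a_{-1}$ replaced by $a_1$:
$$\theta'=(\lambda/a_1)(\omega I+kK)^{-1}f,\qquad \omega=1+2r/a_1\le C.$$
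For $e=\theta'-\theta^\circ$, subtraction gives
$$\big(2rI+a_1(\Sigma_1+\Sigma_{-1})\big)e=(a_{-1}-a_1)\Sigma_{-1}\theta^\circ.$$
Taking the inner product with $e$ yields
$$a_1\big(v_1(e)+v_{-1}(e)\big)\le Cd\sqrt{v_{-1}(e)\,v_{-1}^\circ}.$$
Thus $\sqrt{v_y(e)}\le Cd$ for both classes, and
$$|v_1(\theta')-v_{-1}(\theta')|\le Cd.\tag{12}$$

The vector $\theta'$ is fixed by the reflection, so its $K_1$ and $K_{-1}$ terms are equal. Therefore
$$v_1(\theta')-v_{-1}(\theta')=(\lambda/a_1)^2\big(\langle f_1,g*g*f_1\rangle-\langle f_{-1},g*g*f_{-1}\rangle\big).$$
In (11), this difference retains only odd $w$, and all its terms are positive. Keep $w=1$. For $|i|\le2b$ we have $(g*g)(N+i)\ge(2b+1)g(b)g(N+3b)$. Since $2b\le N$,
$$v_1(\theta')-v_{-1}(\theta')\ge c(2b+1)^2g(b)g(N+3b)\ge ce^{-CN/\sqrt k}.$$
Together with (12), this proves the claim.

*Step 3: the errors.* The function $v\mapsto Q(\mu^\circ/\sqrt v)$ is increasing, with derivative at least $c$ on $[c_1/4,C]$. The larger variance is at least $c_1/2$. Hence $|\Delta(\theta^\circ)|\ge c\min\{d,c_1/4\}$. ∎

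**Proof of Theorem 2(a).** Take $t=1$, $k=(\kappa-1)/2$ and $b=2\lceil\sqrt k\rceil$. Let $q$ be the largest even integer not exceeding $p/(2N\log p)$. Use the deterministic signal $\theta^*=(f_1e_1,f_{-1}e_1)$.

Since $F_j=I$ for $|j|\le b$, the substitution above maps $\theta^*$ to $f$ in the first scalar copy. Projection onto that copy preserves $\mu$ and does not increase $v_y$ or the norm. So $\theta^\circ$ lies in that copy.

By the reflection symmetry and Lemma 7, $\Delta(\theta^\circ)=h\Delta_0$. Here $\Delta_0$ is deterministic, does not depend on $p$, and satisfies $|\Delta_0|\ge ce^{-C_1m/\sqrt\kappa}$. Choose
$$m=\big\lfloor\sqrt\kappa\log(1/\varepsilon)/(2C_1)\big\rfloor.$$
For small enough $\varepsilon_0$, we have $m\ge60$ and $|\Delta_0|\ge c\sqrt\varepsilon\ge3\varepsilon$.

Since $\operatorname{tr}\Sigma_y\le\kappa p/\log p=o(n)$, Lemma 6 gives $\|\hat\theta-\theta^\circ\|\to0$ in probability. The errors (1) are continuous where $\mu>0$, so $h\Delta(\hat\theta)\to\Delta_0$ in probability. If $\Delta_0<0$, rename $-h$ as $h$. The hiding property is (9). ∎

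**Proof of Theorem 2(b).** Take $m=\lceil60/\eta\rceil$ and $b=0$, and let $q$ be the largest even integer not exceeding $p/(2N)$. Draw $\theta^*$ uniformly and independently. Then (9) gives the hiding property.

Choose $t$ with $Q(2/\sqrt t)\ge1/2-\eta/2$. In the rest of this proof, $c,C$ may depend on $N,t$, but not on $k,p,\delta$.

Let $\Pi$ project onto the constant sequences of $\mathcal V_1$ in the $q-q_0$ scalar copies. Let $\Pi'$ project onto the remainder and the padding. Counting dimensions gives, in probability,
$$\|\Pi\theta^*\|^2\to\frac1{2N},\qquad \|\Pi'\theta^*\|\to0.$$
On the range of $\Pi$ we have $\Sigma_h=tI$ and $\Sigma_{-h}=0$. Testing $J$ on a small multiple of $\Pi\theta^*$, as in Step 1 of Lemma 7, gives $\mu^\circ\ge c$ with high probability.

On the range of $I-\Pi-\Pi'$ we have $K_1+K_{-1}\succeq cI$. The bound $v_y^\circ\le C$ then gives $\|(I-\Pi-\Pi')\theta^\circ\|\le C/\sqrt k$. With $\zeta=k^{-1/2}+\|\Pi'\theta^*\|$, it follows that
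$$|\mu^\circ-\mu(\Pi\theta^\circ)|\le C\zeta.$$

For class $h$, we obtain
$$\sqrt{v_h^\circ}\ge\sqrt t\,\|\Pi\theta^\circ\|\ge\sqrt t\,(\mu^\circ-C\zeta).$$
So $\mathrm{POE}(\theta^\circ\mid h)\ge Q(2/\sqrt t)$ once $\zeta$ is small.

For class $-h$, use $J(\theta^\circ)\le J(\Pi\theta^\circ)$. The projection does not increase $v_h$ or the norm, and it makes $v_{-h}$ zero. Hence
$$H(\mu^\circ,v_{-h}^\circ)-H(\mu^\circ,0)\le C\zeta.$$
The function $H$ is continuous and strictly increasing in $v$, and its arguments lie in a compact set. Thus $v_{-h}^\circ\to0$ uniformly as $\zeta\to0$.

Fix $k$ large enough that, with high probability, the two population errors are at least $1/2-\eta/2$ and at most $\eta/2$. The instances satisfy Assumption 1 for every $\kappa\ge2k+t$. Lemma 6, applied with the norm bound $2k+t$, bounds $\mathbb E\|\hat\theta-\theta^\circ\|^2$ by a fixed multiple of $1/\delta$. The errors are uniformly continuous in $(\mu,v_y)$ on bounded sets with $\mu\ge c/2$. Markov's inequality gives the result for large $\delta$. ∎

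### A.3 Constructing the descriptors

Throughout this section $\kappa\ge3$, and all limits are uniform over instances.

Write $\tilde x_i=y_ix_i$. The matrix with rows $\tilde x_i^\top$ from class $y$ is $\mathbf1\theta^{*\top}+\sqrt n\,Z_y\Sigma_y^{1/2}$. Here $Z_1,Z_{-1}$ are independent $(n/2)\times p$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries. Thus
$$\begin{aligned}\nabla\hat J(\theta)&=2r\theta+\sum_y\Big(n^{-1/2}\langle\mathbf1,u_y\rangle\theta^*+\Sigma_y^{1/2}Z_y^\top u_y\Big),\\ u_y&=n^{-1/2}\mathcal L'\big(\mu(\theta)\mathbf1+\sqrt n\,Z_y\Sigma_y^{1/2}\theta\big),\end{aligned}\tag{13}$$
where $\mathcal L'$ acts entrywise. The event $\mathcal E=\{\max_y\|Z_y\|_{\rm op}\le C\}$ has high probability. On $\mathcal E$, the gradient is $C\kappa$-Lipschitz in $\theta$.

**Lemma 8 (Concentration and a nonzero margin).** *There are numbers $\bar\mu,\bar v_y$, depending on the instance, such that $\mu(\hat\theta)-\bar\mu\to0$ and $v_y(\hat\theta)-\bar v_y\to0$ in probability. For large $p$, $|\bar\mu|\ge c\kappa^{-4}$.*

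*Proof.* On $\mathcal E$ and for bounded $\theta$, the expression (13) is Lipschitz in $(Z_1,Z_{-1})$ in Frobenius norm, with a constant independent of $p$. By strong convexity, so are $\hat\theta$, $\mu(\hat\theta)$ and $v_y(\hat\theta)$. Extend the three scalar functions to globally Lipschitz ones. The entries of $Z_y$ have variance $1/n$, so Gaussian concentration proves the first claim.

For the second claim, all estimates below hold with high probability. Put
$$w=-\mathcal L',\qquad s_i=\langle\tilde x_i,\hat\theta\rangle,\qquad \bar s=\frac1n\sum_is_i,\qquad \bar w=\frac1n\sum_iw(s_i).$$
Since $\langle\nabla\hat J(0),\theta^*\rangle\to\mathcal L'(0)$ in probability, smoothness gives $\|\hat\theta\|\ge c/\kappa$.

For any $a$, monotonicity gives $(w(s_i)-w(a))(s_i-a)\le0$. Combined with stationarity, this yields
$$2r\|\hat\theta\|^2=\frac1n\sum_iw(s_i)s_i\le a\bar w+w(a)(\bar s-a).$$
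If $w$ has a zero, let $a>0$ be a fixed such zero. Otherwise $w>0$ everywhere, and we take $a=C\sqrt\kappa\ge\bar s$. In both cases $\bar w\ge c\kappa^{-5/2}$.

Replace each $\tilde x_i$ by $\tilde x_i'=\tilde x_i-2\theta^*$. Call the new objective $\hat J'$ and its minimizer $\hat\theta'$. By Gaussian symmetry, $\hat\theta'$ has the law of $-\hat\theta$. Stationarity of $\hat\theta$ gives
$$\nabla\hat J'(\hat\theta)=2\bar w\theta^*+\frac1n\sum_i\big(w(s_i)-w(s_i-2\mu(\hat\theta))\big)\tilde x_i'.$$
The last term has norm at most $C\sqrt\kappa\,|\mu(\hat\theta)|$.

Taking difference quotients of $\mathcal L'$, we can also write $\nabla\hat J'(\hat\theta)=A(\hat\theta-\hat\theta')$, with $A$ symmetric and $2rI\preceq A\preceq C\kappa I$. Therefore
$$\mu(\hat\theta)-\mu(\hat\theta')=\langle\theta^*,A^{-1}\nabla\hat J'(\hat\theta)\rangle\ge c\kappa^{-7/2}-C\sqrt\kappa\,|\mu(\hat\theta)|.$$
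The left side differs from $2\bar\mu$ by a term that tends to zero in probability. This proves the second claim. ∎

A *word of length $j$* is a product $A_1\cdots A_j$ with each $A_i\in\{\Sigma_1^{1/2},\Sigma_{-1}^{1/2}\}$.

**Lemma 9 (Sketching words).** *Fix $D$ and a list of $O(1)$ vectors of norm $O(1)$, determined by $(\theta^*,\xi)$. Using additional shared randomness, descriptors of at most $p^{2-1/(D+2)}$ bits allow the decoder to estimate $x^\top A_1\cdots A_jx'$ for all listed $x,x'$ and all words of length $j\le D$. The errors tend to zero in probability. If the covariances commute, $O(p\log p)$ bits suffice.*

*Proof.* Put $s=\lceil p^{1-1/(D+2)}\rceil$. Draw shared $s\times p$ matrices $G_0,\dots,G_D$ with independent uniform entries $\pm s^{-1/2}$. Class $y$ records
$$G_{i-1}\Sigma_y^{1/2}G_i^\top,\qquad 1\le i\le D.$$
With $\Gamma_i=G_i^\top G_i$, the decoder can form $x^\top\Gamma_0A_1\Gamma_1\cdots A_j\Gamma_jx'$. Its error is the telescoping sum
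$$\sum_{i=0}^jx^\top A_1\cdots A_i(\Gamma_i-I)A_{i+1}\Gamma_{i+1}\cdots A_j\Gamma_jx'.$$

For fixed vectors $a,b$, expanding the squares gives
$$\mathbb E\|\Gamma_ib\|^2\le\frac{2p}{s}\|b\|^2,\qquad \mathbb E\big(a^\top(\Gamma_i-I)b\big)^2\le\frac2s\|a\|^2\|b\|^2.$$
By independence, each term of the sum has second moment
$$O\big((p/s)^D/s\big)=O(p^{-1/(D+2)}).$$
All recorded entries are polynomially bounded, so rounding them to $O(\log p)$ bits adds an error of $o(1)$. The total size is $O(s^2\log p)\le p^{2-1/(D+2)}$ for large $p$.

If the covariances commute, every target has the form $\langle\Sigma_1^{i/2}x,\Sigma_{-1}^{l/2}x'\rangle$ with $i,l\le D$. Class $y$ then records only the $O(1)$ rounded vectors $\Sigma_y^{i/2}x$. ∎

**Lemma 10 (Simulating training).** *Fix $\gamma\in(0,1/2)$. There are $D\le C\sqrt\kappa\log(1/\gamma)$ and a list consisting of $\theta^*$ and $O(1)$ independent $\mathcal N(0,I/p)$ vectors with the following property. From the estimates of Lemma 9, the decoder can estimate $\bar\mu,\bar v_1,\bar v_{-1}$ within $C\kappa\gamma$ with high probability.*

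*Proof.* *Step 1: a short algorithm.* Consider a $2r$-strongly convex function with $L$-Lipschitz gradient. After $T$ steps, the accelerated gradient method has excess value at most $2(1-\sqrt{2r/L})^T$ times its initial excess value (Nesterov, 2004, Section 2.2). Its iterates are linear combinations of earlier iterates and gradients, with coefficients depending only on $r,L$.

Start from zero with $L=C\kappa$. On $\mathcal E$, after $T=\lceil C\sqrt\kappa\log(1/\gamma)\rceil$ steps the iterate is within $\gamma$ of $\hat\theta$.

By (13), the method accesses each $Z_y$ through $T$ right queries $Z_yx$ and $T$ left queries $Z_y^\top u$. Add a fresh $\mathcal N(0,\tau^2I/d)$ vector to each query vector, where $d$ is its dimension. On $\mathcal E$, every operation is Lipschitz with a constant independent of $p$. We can therefore fix $\tau>0$, independent of $p$, so that the perturbed output $\theta_T$ is within $2\gamma$ of $\hat\theta$ with high probability.

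With high probability, all queries and answers also have norm $O(1)$. Because of the fresh noise, each query has distance at least $\tau/2$ from the span of the earlier queries on the same side of the same matrix. The Gram matrices of the queries therefore have inverses of norm $O(1)$.

*Step 2: sampling the answers.* Fix $Z=Z_y$. Let the columns of $V$ and $U$ be the earlier right and left queries, with answers $A=ZV$ and $B=Z^\top U$. Write $P_V,P_U$ for the projections onto their column spaces.

Given the past, $(I-P_U)Z(I-P_V)$ is distributed as the same projection of a fresh Gaussian matrix. This follows by induction, since each query is determined by the past and independent noise. The answer to a new right query $x$ therefore has the conditional law of
$$A(V^\top V)^{-1}V^\top x+U(U^\top U)^{-1}B^\top x^\perp+\|x^\perp\|(I-P_U)g/\sqrt n,\tag{14}$$
where $x^\perp=(I-P_V)x$ and $g$ is a fresh standard Gaussian vector. Exchanging $(V,A)$ with $(U,B)$ gives the rule for left queries.

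Running the algorithm with these rules reproduces the joint law of all queries, answers and iterates. By Step 1 and Lemma 8, the resulting $\mu(\theta_T)$ and $v_y(\theta_T)$ are within $C\kappa\gamma$ of $\bar\mu$ and $\bar v_y$ with high probability.

*Step 3: running the simulation from descriptors.* Let the list contain $\theta^*$ and all the fresh Gaussian vectors in $\mathbb R^p$, scaled to covariance $I/p$. Their norms are bounded with high probability.

By induction using (13) and (14), every $p$-dimensional vector in the simulation is a linear combination of words applied to listed vectors. Each iteration increases the word length by at most two. All the required inner products, including the final statistics, therefore involve words of length at most $D=4T+2$.

The decoder stores each $p$-dimensional vector through its $O(1)$ coefficients, and stores the $(n/2)$-dimensional vectors explicitly. It runs the simulation with the estimated word values in place of the true ones.

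Compare this run with the exact run driven by the same Gaussian vectors. Both consist of $O(1)$ operations of the following kinds:

- linear combinations and inner products;
- square roots of squared norms, truncating negative estimates at zero;
- inversion of the Gram matrices of the queries;
- the Lipschitz map $(\mu,z)\mapsto n^{-1/2}\mathcal L'(\mu\mathbf1+\sqrt n\,z)$.

In the exact run, the norms and inverse Gram matrices are bounded with high probability, and hence so are all the coefficients. Near such a run, each operation has a modulus of continuity independent of $p$. The word estimates have vanishing errors, so the outputs of the two runs differ by a quantity that tends to zero in probability. ∎

**Proof of Theorem 1.** For the lower bound, apply an $\varepsilon$-accurate scheme to the instances of Theorem 2(a). The sign of the estimated gap equals $h$ with probability at least $2/3-o(1)$. Its descriptors must therefore exceed the size from which $h$ is hidden.

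For the upper bound, put $a=\mu/\sqrt v$ and let $\varphi$ be the standard Gaussian density. Then
$$\partial_\mu Q(a)=-\frac{a\varphi(a)}{\mu},\qquad \partial_vQ(a)=\frac{a^3\varphi(a)}{2\mu^2}.$$
By Lemma 8, the error (1) is $C\kappa^8$-Lipschitz on the set $\{|\mu-\bar\mu|\le|\bar\mu|/2,\ v\ge0\}$.

Apply Lemma 10 with $\gamma=c\varepsilon\kappa^{-9}$ for a small enough $c$. Substitute the estimates into (1), truncating negative variance estimates at zero. By Lemma 8, both predictions are within $\varepsilon$ of the errors of $\hat\theta$ with high probability. Here $D\le C\sqrt\kappa\log(\kappa/\varepsilon)$, so Lemma 9 gives both stated descriptor sizes. ∎
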